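\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}

\title{On Composing What a Transformer Knows with What It Is Told}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a Transformer compose a relation stored in its weights with a function described in its prompt? Such tasks need only logarithmic communication, however the prompt is divided, so the usual lower bound technique sees no obstacle. We prove that there is one. For almost every relation with $s$ neighbors per item, the size of an attention layer times the length of its chain of thought must be $\Omega(s)$, even if the feed-forward network is arbitrary and knows the relation perfectly. This is tight up to a logarithm. It follows from a general theorem that transfers two-party lower bounds to memorized inputs. For exact computation with real numbers, we prove a linear bound for causal Transformers with any number of layers, on tasks that two layers solve in one step if the question is moved to the front of the prompt.
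\end{abstract}

\section{Introduction}
Peng, Narayanan and Papadimitriou \cite{PNP24} traced one kind of hallucination to an information bottleneck. Suppose that a prompt describes two functions $f$ and $g$ on $n$ items. A layer with $H$ heads, dimension $d$ and precision $p$ cannot reliably evaluate $f(g(x))$ unless its \emph{size} $b=H(d+1)p$ is about $n\log n$, because an agent who holds part of the prompt can summarize her contribution to the attention in $b$ bits. They also point out that a few steps of chain of thought (CoT) should get around the difficulty for a single composition.

In that problem, all the facts are in the prompt. At the other extreme all the facts are memorized, and then one layer with CoT can follow long chains of them \cite{RYBB26}. But many everyday questions have one foot on each side. We paste in the list of people attending a workshop, and ask: {\tt is any coauthor of Erd\H{o}s attending?} Or we paste in today's prices, and ask: {\tt what do the ingredients of a bouillabaisse cost?} The coauthors and the recipe come from the training data, while the attendance and the prices come from the prompt. \emph{Does composition become easy when one side of it has been memorized?}

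Dividing the prompt among agents suggests that it does. Whoever holds the question announces the name {\tt Erd\H{o}s}. Everybody knows the coauthor relation, so each agent inspects her share of the list and replies with one bit. Hence no reduction of this kind, whether for one layer \cite{SHT23,PNP24} or for many \cite{CPW24}, can give more than a logarithmic bound. The rank of \cite{BKS25}, which captures CoT with hard attention of unlimited dimension, is at most two for this task. Counting parameters does not help either, since we want the network to be large enough to store the relation.

Nevertheless, \emph{memorizing many facts makes them no cheaper to use.} Take any two-party problem, and let the network memorize sufficiently many random inputs of one party. We show that a layer of size $b$ running for $T$ steps must have $Tb$ at least proportional to the communication complexity of the original problem (Theorem~\ref{thm:transfer}). For a random relation on $n$ people with $s$ coauthors each, this gives $Tb=\Omega(s)$, so CoT is essentially no better than checking the coauthors one at a time. For counting questions the failure is abrupt. A layer can answer about $b/\log n$ of the possible questions with no CoT at all, but to beat guessing noticeably on $50b$ of them it needs $Tb=\Omega(n)$. This remains true if keys and queries have unlimited precision (Theorem~\ref{thm:parity}).

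The phenomenon also occurs with many layers. For exact weighted sums of $n$ real numbers, a causal Transformer with $L$ layers needs $TLHd=\Omega(n)$ when the question comes last, while two layers and one step suffice when it comes first. This holds for almost all weights and for an explicit family of them (Theorem~\ref{thm:deep}). At finite precision we obtain a multi-layer bound when the prompt is encoded with bounded memory (Theorem~\ref{thm:recurrent}).

The reason is that the part of the network that knows the facts does not get to look at the prompt once the question is known. It must go through dot products with keys, and the keys can reflect only a small share of what it knows. The authors of \cite{PNP24} asked for a form of Communication Complexity that takes the weakness of the agents into account. Lemma~\ref{lem:faye} supplies one, and on our tasks it is exponentially stronger than the classical form.

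The closest earlier results we know concern what dot products can express in a single pass. Adler \cite{Adl25} bounds the key dimension needed for attention scores to recognize the edges of a memorized graph. Weller et al.\ \cite{WBNL25} bound the sets that embeddings can retrieve, and Amsel, Yehudai and Bruna \cite{AYB24} separate heads of low and full rank. In our setting the scores need not represent the relation at all: an unrestricted network may use the heads adaptively for whatever measurements it likes, and decode the results in any way. The sparse averaging task of \cite{SHT23} also has a set of size $s$, but there the set is part of the input. Sensitivity to the order of the prompt was shown for recurrent models in \cite{Aro24}. Its cause there is forgetting, whereas our Transformers keep the whole prompt. Our tools are classical, and we credit them where they appear.

\section{Preliminary definitions}
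\paragraph{Transformer.} We follow \cite{PNP24}. A prompt is a string $f\in\Sigma^N$, followed by one token naming a question $k\in[K]$. The embedding of a token is an arbitrary function of its symbol and position. Each of the $H$ heads gives the $i$th token a key $u_i\in\R^d$ and a value $v_i\in\R^d$. At each step, the last token supplies a query $q\in\R^d$ to each head. The string $f$ enters the softmax only through the \emph{prompt sums}
\begin{equation}\label{eq:sums}
\Psi(q)=\Big(\sum_{i=1}^N e^{\langle q,u_i\rangle},\ \sum_{i=1}^N e^{\langle q,u_i\rangle}v_i\Big)\in\R^{d+1}.
\end{equation}
An arbitrary function $\Phi$ maps the last token and the outputs of the heads to a new token, which is appended. The answer is read after $T$ steps, so $T=1$ means no CoT. All we use about $\Phi$ is that \emph{every query, and the answer, is a function of $k$ and of the earlier prompt sums.}

Precision $p$ means that the coordinates of keys, queries, values and prompt sums are $p$-bit numbers. The exponentials are rounded monotonically to $p$ bits, and \eqref{eq:sums} is computed from them and the values by a fixed rule. Any number format and rounding convention will do, if it is fixed in advance. We write $b=H(d+1)p$.

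\paragraph{Memorized inputs.} Let $P(g,f)$ be a function on a finite domain, with $f\in\Sigma^N$, and let $\rho$ be a distribution on pairs $(g,f)$. Grace holds $g$, Faye holds $f$, and Grace must output $P(g,f)$. We denote by $\err(c)$ the least error under $\rho$ of a protocol that exchanges at most $c$ bits. By averaging, randomness does not reduce this error.

A \emph{knowledge base} is a list $\mathbf g=(g_1,\ldots,g_K)$, drawn independently from the first marginal of $\rho$. All parts of the Transformer may be chosen after seeing $\mathbf g$. The Transformer is then tested on a uniform $k\in[K]$ and a string $f\sim\rho(\cdot\mid g_k)$, and should answer $P(g_k,f)$.

\paragraph{Relation composition.} In our main example $N=n$ and $\Sigma=\{0,1\}$, and we identify strings with subsets of $[n]$. The memorized set $g_k$ contains the items related to $k$, and $f$ contains the items marked in the prompt. One may ask whether $g_k\cap f$ is empty, or ask for its size. Logarithms are to base two, and $I(\cdot\,;\cdot)$ is mutual information.

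\section{The Cost of Composing with Memorized Facts}
Our first result applies to every $P$ and $\rho$.

\begin{theorem}\label{thm:transfer}
There is an absolute constant $C$ with the following property. Fix $H,d,p,T$ and $\delta\in(0,1)$. With probability at least $1-e^{-2\delta^2K}$ over the knowledge base, every layer with these parameters has error at least
\[
\err\Big(2Tb+\frac C\delta\Big(\frac{bN|\Sigma|}{K}+1\Big)\Big)-2\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:disj}
There is a constant $\varepsilon>0$ such that, for $1\le s\le n/4$, the following holds for all but a $2^{-\Omega(n)}$ fraction of the lists $g_1,\ldots,g_n$ of $s$-element subsets of $[n]$. There is a distribution on prompts under which every layer that decides whether $g_k\cap f=\emptyset$ with error below $\varepsilon$ has $Tb=\Omega(s)$.
\end{corollary}

For the proof we restrict one of the agents. Grace knows $\mathbf g$ and $k$, and may follow any strategy. Faye knows $f$ and $k$, but she runs a \emph{$\beta$-bit program}: her strategy must come from a list of at most $2^\beta$ strategies, fixed before $\mathbf g$ is drawn. Which strategy on the list she runs may depend on $\mathbf g$ arbitrarily, though not on $k$ or $f$.

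We use the sampling theorem of Harsha, Jain, McAllester and Radhakrishnan \cite{HJMR10}. For jointly distributed finite random variables $(G,Y)$, there is a public-coin protocol in which a player holding $G$ sends a message of expected length $O(I(G;Y)+1)$, after which both players know a sample from the conditional distribution of $Y$ given $G$.

\begin{lemma}\label{lem:faye}
For an absolute constant $C'$, with probability at least $1-e^{-2\delta^2K}$ over $\mathbf g$, every $c$-bit protocol in which Faye runs a $\beta$-bit program has error at least
\[
\err\Big(c+\frac{C'}\delta\Big(\frac\beta K+1\Big)\Big)-2\delta .
\]
\end{lemma}
\begin{proof}
For each $\mathbf g$ fix a best such protocol. Let $\eta(\mathbf g)$ be its error and $Z$ be Faye's program. Put $G=g_k$ and $Y=(k,Z)$. Since $G$ is independent of $k$, and the $g_j$ are independent of each other,
\[
I(G;Y)=\frac1K\sum_{j=1}^K I(g_j;Z)\le\frac{I(\mathbf g;Z)}K\le\frac\beta K .
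\]

We construct an ordinary protocol for a single pair $(g,f)\sim\rho$. First the agents use the sampling theorem to agree on $Y=(k,Z)$, distributed as it is given $G=g$. Then Grace privately draws an entire knowledge base from the distribution of $\mathbf g$ given $Y$ and $G=g$. Its $k$th entry is $g$, and the program that goes with it is $Z$. Finally they run the protocol of this knowledge base, for which Faye needs only $Z$, $k$ and $f$.

Given $g$, everything that was sampled is independent of $f$. Hence $(\mathbf g,k,f)$ has exactly the distribution of the test, and the error is $\E\,\eta(\mathbf g)$. Let Grace abort if her first message is longer than $1/\delta$ times its expected length. By Markov's inequality this adds at most $\delta$ to the error, and so
\[
\E\,\eta(\mathbf g)\ge\err\Big(c+\frac{C'}\delta\Big(\frac\beta K+1\Big)\Big)-\delta .
\]

It remains to show concentration. Once $\mathbf g$ is fixed, Grace's strategy is a function of $k$ and the conversation. Thus $\eta(\mathbf g)$ is a minimum over a set of strategy pairs that does not depend on $\mathbf g$. Changing one $g_j$ changes the error of each pair by at most $1/K$, and therefore changes $\eta$ by at most $1/K$. McDiarmid's inequality gives $\Pr[\eta<\E\,\eta-\delta]\le e^{-2\delta^2K}$.
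\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Faye's program is the table of keys and values, in all heads, of the $N|\Sigma|$ pairs of a position and a symbol. It has $\beta\le2bN|\Sigma|$ bits, however large $\Phi$ may be. In each step Grace sends the $H$ queries, and Faye looks up her tokens in the table and returns the prompt sums. Grace then computes the next queries, or the answer. They exchange at most $2Tb$ bits, and Lemma~\ref{lem:faye} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disj}]
With probability $3/4$ let $(g,f)$ be a uniform pair of disjoint $s$-element sets. Otherwise let it be a uniform pair of $s$-element sets with exactly one common element. Razborov \cite{Raz92} proved that, on a universe of size $4s-1$, error below some constant $\varepsilon_0>0$ requires $\Omega(s)$ bits. A public random injection into $[n]$ shows that the same holds on the universe $[n]$.

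Apply Theorem~\ref{thm:transfer} with $K=N=n$ and $\delta=\varepsilon_0/4$. The argument of $\err$ is $O(Tb)$, so error below $\varepsilon_0/2$ forces $Tb=\Omega(s)$. Take a union bound over the at most $n^4$ choices of $H,d,p,T$ with $Tb\le n$.
\end{proof}

\begin{remark}
The corollary is tight up to a factor $O(\log n)$. With keys $(1,i,i^2)$, a head can give position $i$ the score $-M(i-a)^2$, and for $M=O(\log n)$ this reads the bit at position $a$. Thus one head can check the elements of $g_k$ in $s$ steps, or $s$ heads can check them in one.
\end{remark}

\begin{remark}
Lemma~\ref{lem:faye} also covers an external Knowledge Graph. Take a fixed causal architecture with $L$ layers and $\beta$ bits of weights, and let a tool that knows $\mathbf g$ choose all generated tokens and their queries. With the weights as Faye's program, the proof gives $TLb+\beta/n=\Omega(s)$ for the task of Corollary~\ref{cor:disj}.
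\end{remark}

\subsection*{Keys of Unlimited Precision}
A key with unlimited precision could contain the whole knowledge base, and then Faye's program would no longer be short. We show next that a dot product cannot get the knowledge out. We ask only for the last bit of the count $|g_k\cap f|$. Say that a layer \emph{handles} question $k$ if it predicts this bit with probability at least $\frac12+2^{-n/8}$ over a uniform $f$.

\begin{theorem}\label{thm:parity}
Let $g_1,\ldots,g_K$ be independent uniform subsets of $[n]$, with $K\le2^{n/8}$. With probability at least $1-2^{-n}$, every layer with $p\ge\log n$ and $Tb\le n/100$ handles fewer than $50b$ questions. This holds even if keys and queries are arbitrary real vectors and their dot products are exact.
\end{theorem}
\begin{proof}
We use Warren's bound \cite{War68} in the form given in \cite{GJ95}: if $M\ge V$, then $M$ polynomials of degree at most two in $V$ real variables have at most $(16eM/V)^V$ sign patterns in $\{-,0,+\}^M$.

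Fix $H,d,p,T$ and a set of $m=50b$ questions. We count the possible contents of their sets $g_k$, given that some layer handles all of them.

For one such question, the sequence of prompt sums divides $\{0,1\}^n$ into at most $2^{Tb}$ cells, and the answer is constant on each cell. Hence some cell $A_k$ satisfies
\begin{equation}\label{eq:fourier}
\big|\E_f\big[1_{A_k}(f)(-1)^{|g_k\cap f|}\big]\big|\ge2^{-n/8-Tb}.
\end{equation}
By Parseval's identity, for a given $A_k$ at most $2^{n/4+2Tb}$ sets $g_k$ satisfy \eqref{eq:fourier}.

Now we count the tuples of cells. All strings in $A_k$ lead to the same $TH$ queries, and $A_k$ is exactly the set of strings on which these queries return prescribed sums. So the $m$ cells are determined by three things:
\begin{itemize}
\item the table of values, which takes at most $2nb$ bits;
\item the prescribed sums, which take $mTb$ bits;
\item the rounded exponential for each of the $mTH$ queries against each of the $2n$ keys of its head.
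\end{itemize}
Regard the coordinates of these keys and queries as $V=Hd(2n+mT)$ variables. Rounding is monotone, so a rounded exponential is determined by comparing $\langle q,u\rangle$ with fewer than $2^p$ fixed thresholds. This gives at most $2n\,2^pV$ quadratic polynomials. By Warren's bound and $n\le2^p$, the third item has at most
\[
(32e\,n\,2^p)^V\le2^{9pV}\le2^{9b(2n+mT)}
\]
possibilities.

Altogether, at most $2^{20nb+m(n/4+12Tb)}$ of the $2^{mn}$ tuples of sets can be handled. There are at most $2^{mn/8}$ choices of the $m$ questions. Since $\frac14+\frac{12}{100}+\frac18<\frac12$, the probability that some $m$ questions are handled is at most $2^{20nb-mn/2}=2^{-5nb}$. A union bound over at most $n^4$ choices of the parameters finishes the proof.
\end{proof}

Conversely, one head with uniform attention answers any $d$ chosen questions exactly in one step, with $p=O(\log n)$. Its values are the vectors $(f(i)g_k(i))_k$, where $k$ ranges over the chosen questions. Up to a logarithm, then, CoT adds nothing to the number of usable facts until it is long enough to read the entire prompt.

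\begin{remark}\label{rem:rigid}
Why a random relation? Suppose that the $n\times n$ matrix with rows $g_k$ is, modulo 2, a matrix of rank $r$ plus a matrix with at most $s$ ones per row. One uniform head computes the $r$ basic parities. A second head, with keys on the moment curve as in \cite{SHT23}, selects the exceptional positions $a$ of row $k$ through the scores $-M\prod_a(i-a)^2$. This answers every question in one step with $b=O((r+s+1)\log n)$. So a relation satisfying Theorem~\ref{thm:parity} with $K=n$ must have $r+s=\Omega(n/\log n)$, and an explicit one would solve Valiant's problem of constructing rigid matrices \cite{Val77}.
\end{remark}

\section{Many Layers and the Order of the Prompt}
With several layers, the keys are themselves produced by networks that know $\mathbf g$, and they depend on the context. If the tokens can see the question, our tasks become easy. The first layer copies $k$ to every position, the feed-forward network at position $i$ computes $g_k(i)f(i)$, and the second layer adds up. We therefore consider \emph{causal} Transformers with the question at the end. The keys and values of the first $n$ tokens, in all $L$ layers, form the \emph{cache}, and the cache does not depend on $k$.

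We first treat exact computation. The prompt contains $n$ real numbers $z=(z_1,\ldots,z_n)$, one per token, such as prices. The memorized objects are vectors $w_k\in\R^n$, such as recipes. The Transformer works in real arithmetic, and after $T$ steps must output $\langle w_k,z\rangle$, for every $k$ and every $z$ in some nonempty open set.

Call a map \emph{piecewise smooth} if there is a countable family of $C^1$ maps with open domains, its \emph{branches}, such that at each point it agrees with some branch. We require only that the embeddings, the feed-forward networks, the choice of the next token and the final readout be piecewise smooth. This allows ReLU networks of any size, normalization, residual streams of any width, and both discrete and continuous thoughts.

\begin{theorem}\label{thm:deep}
Let $m=TLH(2d+1)$.
\begin{enumerate}
\item[(a)] For Lebesgue-almost every $(w_1,\ldots,w_K)$, every causal Transformer that solves this task has
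\[
m\ge\frac{nK}{K+n(n+1)} .
\]
In particular, $m\ge n/2$ when $K\ge n(n+1)$.
\item[(b)] Let $\omega_i$ be the square root of the $i$th prime. Every causal Transformer that computes $\sum_iz_i\cos(k\omega_i)$ for all positive integers $k$ has $m\ge n$.
\end{enumerate}
\end{theorem}

With the question first, the two-layer construction above solves both tasks with $T=H=d=1$. With the question last, one head with $d=n$ collects all of $z$, so a linear bound is the best possible.

Like Abelson's bound for smooth communication \cite{Abe80}, the proof starts by differentiating. His bound is of no use here, since the answer is a sum of local terms. The derivative serves instead to make Faye's program short again: near a single prompt, all that matters about the cache is its value and its Jacobian.

The cache is a vector $c\in\R^S$, with $S=2nLHd$. Number the $TLH$ triples of a step, a layer and a head by $r$, in the order of computation. Write $\Psi_r(q,c)$ for the sums \eqref{eq:sums} of the corresponding head. For $c\in\R^S$ and $J\in\R^{S\times n}$, define
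\[
W(c,J)=\Big\{\,J^\top\sum_{r=1}^{TLH}\nabla_c\big\langle\lambda_r,\Psi_r(q_r,c)\big\rangle\ :\ q_r\in\R^d,\ \lambda_r\in\R^{d+1}\Big\}\subseteq\R^n .
\]
This set is parametrized by $m$ real numbers, and its definition involves no weights of the Transformer.

\begin{lemma}\label{lem:tangent}
If a causal Transformer solves the task for a finite or countable family $(w_k)$, then there are $c$ and $J$ such that all $w_k$ lie in $W(c,J)$.
\end{lemma}
\begin{proof}
Choose $k$, and choose a branch for every application of a piecewise smooth map in the computation. There are countably many such choices. Each defines a $C^1$ function $F(z)$ on an open set. By the implicit function theorem, the set where $F(z)=\langle w_k,z\rangle$ but $\nabla F(z)\ne w_k$ has measure zero. Pick $z^*$ in the open set on which the Transformer is correct, outside all these null sets.

Fix branches that agree with the computation of the cache at $z^*$. They give a $C^1$ map $c(z)$ near $z^*$, independent of $k$. Let $c=c(z^*)$, and let $J$ be its Jacobian there. For each $k$, complete this choice with branches that agree with the rest of the computation at $z^*$. The resulting $F$ has $F(z^*)=\langle w_k,z^*\rangle$, and hence $\nabla F(z^*)=w_k$.

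Let $q_r(z)$ be the queries in this computation. Let $E_r$ be the span of the vectors
\[
J^\top\nabla_c\big\langle\lambda,\Psi_j(q_j(z^*),c)\big\rangle,\qquad j\le r,\ \lambda\in\R^{d+1},
\]
with $E_0=\{0\}$. We claim that the gradient at $z^*$ of each coordinate of $\Psi_r(q_r(z),c(z))$ lies in $E_r$. By the chain rule it has two parts. The part through the cache lies in $E_r$ by definition. The part through the query lies in $E_{r-1}$ by induction, because $q_r$ is a $C^1$ function of the earlier prompt sums. This proves the claim.

Finally, $F$ is a $C^1$ function of all the prompt sums. Therefore $w_k=\nabla F(z^*)\in E_{TLH}\subseteq W(c,J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
(a) Fix $T,L,H,d$. By Lemma~\ref{lem:tangent}, every solvable $(w_1,\ldots,w_K)$ lies in the image of one fixed smooth map. Its arguments are $c$, $J$, and $m$ numbers for each $k$. As $S\le nm$, their number is at most $m\,(n(n+1)+K)$. If this is less than $nK$, the image has measure zero. There are only countably many choices of $T,L,H,d$.

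(b) Suppose that $m<n$. Then $W(c,J)$ has measure zero, and so has empty interior. It is definable from real constants, field operations and exponentiation. By Wilkie's theorem \cite{Wil96} this structure is o-minimal, and in an o-minimal structure a definable set with empty interior is nowhere dense \cite{vdD98}. On the other hand, $\omega_1,\ldots,\omega_n,2\pi$ are linearly independent over the rationals. By Kronecker's theorem the vectors $w_k=(\cos k\omega_i)_i$ are dense in $[-1,1]^n$. This contradicts Lemma~\ref{lem:tangent}.
\end{proof}

We now return to precision $p$ and to the parity of $|g_k\cap f|$. Suppose that the cache is written by a device that reads $f$ from left to right with $\sigma$ bits of state. Its transitions and outputs are arbitrary functions of the state, the position and the current bit, and may depend on $\mathbf g$. The question and the generated tokens see the final state, and attend to the entire cache through $L$ softmax layers. This includes designs such as \cite{Sun24}, where recurrent or sliding-window layers produce a cache for global attention.

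\begin{theorem}\label{thm:recurrent}
Let $g_1,\ldots,g_n$ be independent uniform subsets of $[n]$. With probability at least $1-2^{-n}$, every such model that always finds the parity of $|g_k\cap f|$ has
\[
TLb>\frac1{20}\Big\lfloor\frac n{\sigma+1}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
Put $B=Lb$ and $\ell=\lfloor n/(\sigma+1)\rfloor$. Suppose that $TB\le\ell/20$, so that $\ell\ge20$. Divide the prompt into $\ell$ blocks of length $\sigma+1$, and set the remaining bits to zero. Going from left to right, choose for block $j$ two different fillings $\alpha_j,\alpha_j'$ that lead to the same state. They exist by the pigeonhole principle.

We obtain $2^\ell$ prompts, indexed by $\xi\in\{0,1\}^\ell$, all with the same final state. The keys and values in block $j$ depend only on $\xi_j$, so a table of $4nB$ bits describes all the caches. On these prompts, the correct answer to question $k$ is a constant plus $\sum_jA_{kj}\xi_j$ modulo 2, where $A_{kj}$ is the inner product modulo 2 of $\alpha_j\oplus\alpha_j'$ with block $j$ of $g_k$. For any fixed choice of fillings, $A$ is a uniformly random $n\times\ell$ binary matrix.

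For each $k$, some sequence of prompt sums occurs for at least a $2^{-TB}$ fraction of the $\xi$. Given the table, this set of $\xi$ is described by its queries and sums, which take at most $2TB$ bits. Row $k$ of $A$ is a linear form that is constant on the set, and there are at most $2^{TB}$ such forms. Thus at most $2^{4nB+3nTB}\le2^{7nTB}$ matrices $A$ are possible.

There are at most $2^{2n}$ choices of fillings, so the probability that a correct model exists is at most $2^{2n+7nTB-n\ell}\le2^{-11n}$. Sum over the at most $n^6$ choices of $\sigma,T,L,H,d,p$.
\end{proof}

\section{Discussion}
The bottleneck of \cite{PNP24} limits how much of the prompt can reach the feed-forward network. We have found a second one in the opposite direction, which limits how much of the network's knowledge can be brought to bear on the prompt. It appears already in a single composition, and neither a larger feed-forward network nor a short chain of thought removes it.

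Each result has its limits. Theorems~\ref{thm:transfer} and~\ref{thm:parity} concern one layer and random facts. Real relations have structure that keys may exploit, and Remark~\ref{rem:rigid} shows why explicit examples will be hard to certify. Theorem~\ref{thm:deep} allows any number of layers, but it demands exact answers, and its explicit part uses infinitely many questions. Theorem~\ref{thm:recurrent} restricts the way the cache is produced.

We have not proved a bound for many full attention layers at finite precision. There the cache is advice that depends on both the knowledge base and the prompt, though not on the question. This is the situation of P\u{a}tra\c{s}cu's three-party game for dynamic data structures \cite{Pat10}, and a polynomial lower bound for that game would carry over by the simulation in Theorem~\ref{thm:transfer}. Can one do without it, by using the fact that the advice is itself computed by attention?

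The proofs also point to remedies. One is to state the question before the data. Another is to let the feed-forward network, in place of a dot product, score each pair of a question and a token. A single such head solves relation composition in one step, and its aggregation is still commutative and associative. The price is one evaluation of the network per token of the prompt, and it would be interesting to know whether a cheaper scoring rule can do as well.

\end{document}
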